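# Byzantine-Resilient Non-Convex Learning Against Attackers Who Know the Data: The Sample Complexity Grows as the Square Root of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter server seeks an $\epsilon$-stationary point of a smooth non-convex population risk on $\mathbb R^d$. Each of $m$ workers stores $n$ samples, and $q<m/2$ workers are Byzantine attackers who know all the data. Known guarantees in this model require $n$ to grow linearly in $d$. Against attackers who cannot foresee the samples, no dependence on $d$ is needed. We show that the correct dependence is $\sqrt d$, up to logarithms. A new algorithm succeeds with $\tilde O\big((1+\sqrt{d/(m-2q)})\,\epsilon^{-4}\big)$ samples per worker. It takes $O(md)$ server time per iteration and does not need to know $q$. Conversely, for fixed $m$ and any $\epsilon\le c/\log^2 d$, every protocol that fails with probability below $q/(2m)$ needs $\tilde\Omega(\sqrt d\,\epsilon^{-2})$ samples per worker. This holds with unlimited computation and communication, and against a single attacker who only poisons its own data. In particular, no dimension-free polynomial sample bound is possible.

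## I. Introduction

Distributed stochastic gradient descent (SGD) can be derailed by one worker that sends false gradients [2]. The aim of Byzantine-resilient learning is to recover the behavior of attack-free SGD. Yang, Zhang, Fang and Liu [1] set out a demanding version of this aim. The objective is non-convex, and the attackers have full knowledge of the system. Their number is unknown and may be close to $m/2$. Aggregation should cost no more than averaging.

Attack-free SGD has a further property that matters for large models. If the total variance of a stochastic gradient is bounded, the number of samples needed to make the *population* gradient small does not depend on the dimension $d$.

Whether this property survives an attack depends on what the attackers know. If they cannot foresee the samples that honest workers will use, it does [7], [8]. If the data are stored and known to them, as in [3]–[6], they can steer the iterates toward points where those data are misleading. Existing analyses rule this out by uniform convergence, which requires $mn\gtrsim d$. They leave open whether the cost in $d$ is necessary.

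This paper determines that cost up to logarithmic factors. The main results are as follows.

- **Order $\sqrt d$ samples suffice.** We propose Audited-Leader SGD (AL-SGD). When $q/m$ is bounded away from $1/2$, it replaces the per-worker factor $d/m$ by $\sqrt{d/m}$. It tolerates every $q<m/2$ without knowing $q$, assumes only bounded variance of the stochastic gradients, and takes $O(md)$ server time per iteration.

- **Order $\sqrt d$ samples are necessary.** The lower bound covers all protocols. On the hard instances, each honest worker can solve the problem alone with $\mathrm{poly}(1/\epsilon)$ samples. Yet below the $\sqrt d$ threshold, the server cannot halve the failure probability $q/m$ of trusting one worker at random.

- **Low-precision stationarity can encode high-precision feasibility.** The main tool turns a stochastic convex feasibility problem into a smooth non-convex risk. A gradient of norm $c/H^2$ certifies feasibility to precision $O(e^{-H})$, and the dimension grows only by a factor polynomial in $H$ and $\log d$. This magnifies an attacker's very small influence into a large gradient.

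Section II reviews earlier work and Section III gives the model. Section IV presents the algorithm and the results, and Section V concludes. All proofs are in Section VI.

## II. Related Work

Earlier guarantees fall into two groups, according to what the attackers know.

In the first group, honest gradients are fresh and unbiased at every iteration. This includes Krum [2] and LICM-SGD [1], whose guarantees concern a region where the gradient is of the order of the noise. Methods that use the history of the run reach arbitrary accuracy at dimension-free rates, for convex [7] and non-convex [8] objectives. Their proofs need each iterate to be independent of the samples used next. Theorem 2 shows that such an assumption cannot be removed in the non-convex case.

In the second group, the samples are stored and the attackers may know them. Chen, Su and Xu [3] treat strongly convex risks. Yin et al. [4], [5] cover non-convex risks and are the closest to this paper. With spectral filtering, the statistical error is $\tilde O(\sqrt{q/(mn)}+\sqrt{d/(mn)})$ [5], [6]. These bounds have a better dependence on $\epsilon$ than ours, under stronger assumptions on the individual losses, but they are informative only when $mn\gtrsim d$. Gao et al. [9] give optimal rates for centralized convex learning under a per-direction variance bound, where a factor $d$ is needed even without attacks. Boudou et al. study generalization of specific robust gradient methods through stability [10], and the effect of privacy noise on it [11]. To our knowledge, neither a sublinear upper bound in $d$ nor a polynomial lower bound in $d$ was known for the problem considered here.

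Several ingredients come from other areas. Limiting overfitting by adding noise is the central idea of adaptive data analysis [12], where a square-root law also appears [13]. Our tracing argument is a Gaussian form of the fingerprinting method [14]. Hiding one of exponentially many directions from a sample is due to Shalev-Shwartz et al. [15] and Feldman [16]. The amplifier uses random Fourier features [17] and a form of Lasry–Lions smoothing [18]. Accepting a vector that is close to a majority of the reports is used in [7].

## III. System Model and Problem Statement

**Notation.** The Euclidean norm is $\|\cdot\|$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $\alpha=q/m$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

There are one parameter server (PS) and $m$ workers. Each worker holds $n$ independent samples from an unknown distribution $P$. The population risk is $F(w)=\mathbb E_{z\sim P}f(w;z)$ for $w\in\mathbb R^d$.

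The adversary knows $P$ and all $mn$ samples. Before the protocol starts, it takes control of at most $q<m/2$ workers. It sees every message, but cannot predict the future coins of the PS. The PS must output $\hat w$ with $\|\nabla F(\hat w)\|\le\epsilon$, with probability at least $1-\delta$.

**Assumption 1 (Unbiased Gradients).** $\mathbb E\nabla f(w;z)=\nabla F(w)$ for every $w$.

**Assumption 2 (Bounded Variance).** $\mathbb E\|\nabla f(w;z)-\nabla F(w)\|^2\le\sigma^2$ for every $w$.

**Assumption 3 (Smoothness and Initial Gap).** $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.

The positive constants $\sigma,L,\Delta$ are known, and we take $\epsilon\le\sigma$. Assumption 2 bounds the total variance, so any dependence on $d$ is caused by the attack. The PS can achieve failure probability slightly above $\alpha$ by adopting the answer of a random worker. The problem is to do better than that.

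## IV. The Square-Root Law for Byzantine-Resilient Learning

Section IV-A describes the algorithm, and Section IV-B states the upper and lower bounds.

### A. The AL-SGD Algorithm

**Definition 1 (Block Median).** Given disjoint blocks of samples of equal size, the *block median* at $w$ is the coordinate-wise median of the blocks' average gradients at $w$.

Set
$$T=\Big\lceil\frac{50L\Delta}{\epsilon^2}\Big\rceil,\qquad \Lambda=\Big\lceil\log\frac{8m^2T}{\delta}\Big\rceil,\qquad n_0=\frac{T\Lambda\sigma^2}{\epsilon^2},\qquad \gamma^2=\frac{\epsilon^2}{2048(d+2\Lambda)},$$
$$b=\Big\lfloor\frac{n}{64T\Lambda}\Big\rfloor,\qquad r=\frac{6\sigma}{\sqrt b},\qquad b'=\Big\lceil\frac{576\sigma^2}{\epsilon^2}\Big\rceil,\qquad j=\Big\lfloor\frac{n}{2b'}\Big\rfloor .$$

---

**Algorithm 1: AL-SGD.**

*Initialization:*

1. Each worker $i$ forms $T$ training batches, each made of $32\Lambda$ blocks of size $b$. It also forms a disjoint audit batch of $j$ blocks of size $b'$. Let $g_{i,t}(w)$ be the block median of training batch $t$, and $\tilde g_i(w)$ that of the audit batch. The PS orders the workers at random.

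*Main Loop:*

2. The next worker in the order becomes the leader. Set $t=0$ and $w_0=0$. If no worker is left, output $0$.
3. Each worker reports $g_{i,t}(w_t)$. Let $g$ be the leader's report. Unless more than $m/2$ reports lie within distance $2r$ of $g$, go to Step 2.
4. If $\|g\|\le\epsilon/4$, each worker reports $\tilde g_i(w_t)$. Output $w_t$ if more than $m/2$ of these reports have norm at most $3\epsilon/4$, and otherwise go to Step 2.
5. If $\|g\|>\epsilon/4$, draw a fresh $\zeta_t\sim N(0,\gamma^2I)$ and set $w_{t+1}=w_t-(g+\zeta_t)/L$. Increase $t$. Go to Step 3 if $t<T$, and otherwise to Step 2.

---

**Remark 1.** Only the leader's report enters the update, so the attackers have no influence on an honest leader's run. A Byzantine leader must stay within $2r$ of an honest report. Through the noise, it can then transmit information of order $d/n$, ignoring the other parameters. Finding a point that misleads the audit takes information of order $n$. The two quantities balance at $n\approx\sqrt d$.

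### B. Main Theoretical Results

The first lemma is a standard median-of-means bound, in a dimension-free form.

**Lemma 1 (Accuracy of the Block Median).** Fix $w$. With probability at least $1-e^{-J/32}$, the block median of $J$ blocks of size $s$ is within $6\sigma/\sqrt s$ of $\nabla F(w)$.

Every majority contains at least $h=\lfloor m/2\rfloor+1-q$ honest workers. Call $w$ a *blind spot* if $\|\tilde g_i(w)-\nabla F(w)\|>\epsilon/4$ for at least $h$ indices $i$, where each $\tilde g_i$ is computed from the true data. Blind spots can exist in high dimension, and the attackers know where they are. The next lemma says that they are hard to reach.

**Lemma 2 (Limited Steering).** For each worker, honest or not, the probability that a run led by that worker visits a blind spot at some time $t<T$ is at most
$$\exp\Big(\tfrac12\Big[\log T+(h+T)\log m+\frac{4Tr^2}{\gamma^2}-\frac{hj}{32}\Big]\Big).$$

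**Theorem 1 (Upper Bound).** Under Assumptions 1–3, if
$$n\ \ge\ C\Big(1+\sqrt{\frac{d}{m-2q}}\Big)\,n_0,$$
then AL-SGD outputs $\hat w$ with $\|\nabla F(\hat w)\|\le\epsilon$ with probability at least $1-\delta$.

The lower bound passes through a feasibility problem. Let $X$ be the closed unit ball of $\mathbb R^k$, and let $c_1=1/500$.

**Definition 2 (Regular Violation Functions).** A *violation function* is a convex, $2$-Lipschitz map $\rho:X\to[0,3]$. Let $\mathcal K\subset X$ be non-empty, closed and convex. A random violation function $\rho_z$ is *$H$-regular for $\mathcal K$* if, for every $x\in X$ with projection $x^*$ onto $\mathcal K$,
$$\Pr\big(\rho_z(x)\ge c_1\|x-x^*\|\big)\ge c_1,\qquad \mathbb E\rho_z(x^*)\le c_1^2e^{-H}/32 .$$

**Lemma 3 (Precision Amplifier).** There is an absolute constant $\epsilon_0>0$ such that the following holds for all integers $k\ge1$ and $H\ge8$. There are numbers $B\lesssim H$ and $M\lesssim H^3$, a dimension $D\lesssim kH^{37}(H+\log k)$, a map $\mathrm{dec}:\mathbb R^D\to X$, and a function $f_\rho:\mathbb R^D\to\mathbb R$ for every violation function $\rho$, with these properties.

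(i) Each $f_\rho$ is $4M$-smooth, with $f_\rho(0)\le0$ and $f_\rho\ge-2B$. Moreover, $\|\nabla f_\rho-\nabla f_{\rho'}\|\le10\sqrt{MB}$ everywhere.

(ii) If $\rho_z$ is $H$-regular for $\mathcal K$ and $\|\nabla\,\mathbb Ef_{\rho_z}(w)\|\le\epsilon_0$, then $\operatorname{dist}(\mathrm{dec}(w),\mathcal K)\le17e^{-H}$.

We apply the amplifier to the following problem. Let $q\ge1$, let $N\ge1$ be an integer, and put
$$G=\lceil m/q\rceil,\qquad \tau=\frac1{50\sqrt{GN}},\qquad H=\lceil\log(17/\tau)\rceil,\qquad k=\lceil CN\tau^{-2}\log G\rceil,$$
with $C$ large. Since $G\ge3$, we have $H\ge8$.

Draw independent $N(0,I/k)$ vectors in $\mathbb R^k$: a *signal* $\mu$, and a *key* $u_A$ for every $N$-element set $A\subset[2N]$. A sample is
$$z=\big(v,\ a,\ (u_A)_{A\ni a}\big),\qquad v=\mu+\xi,$$
where $\xi\sim N(0,I/k)$ and the *label* $a$ is independent and uniform on $[2N]$. Define
$$\mathcal K_a=\{x\in\mathbb R^k:\langle u_A,x\rangle\le\tau\ \text{ for all }A\ni a\},\qquad \rho_z(x)=\frac{(\frac14-\langle v,x\rangle)_+}{\max\{1,\|v\|\}}+\operatorname{dist}(x,\mathcal K_a),$$
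$$\mathcal K=\{x\in X:\ \langle\mu,x\rangle\ge\tfrac14,\ \ \langle u_A,x\rangle\le\tau\ \text{ for all }A\}.$$
A feasible point must correlate with the signal and with none of the keys.

**Lemma 4 (Regularity).** With probability at least $1-0.01/G$ over the signal and the keys, $\rho_z$ is $H$-regular for $\mathcal K$, $\|\mu\|\le1.1$, and every key has norm at most $2$.

The attackers can disguise a key that no sample reveals as their own sampling noise.

**Lemma 5 (Planting a Key).** Suppose that each of the $mn$ samples is independently drawn as above with probability $\pi$, and is blank otherwise, where $mn\pi\le N/10$. There is a random set of at most $q$ workers, independent of the data, and a modification of their samples with the following property. For every estimator $\hat x\in X$ based on the modified data, with probability at least $0.89/G$,
$$\langle\mu,\hat x\rangle<\tfrac15\qquad\text{or}\qquad \langle u_A,\hat x\rangle>3\tau\ \text{ for some }A .$$
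The probability includes the draw of the signal and the keys.

**Theorem 2 (Lower Bound).** Let $1\le q<m/2$, $d\ge3$ and $\alpha d\ge C\log^{40}d$. Suppose that
$$\epsilon\le\frac{c\min\{\sigma,\sqrt{L\Delta}\}}{\log^2d},\qquad n\le\frac{c\sqrt{\alpha d}}{m\log^{24}d}\cdot\frac{\sigma^2}{\epsilon^2}.$$
Then for every protocol there are an instance satisfying Assumptions 1–3 and an attack for which
$$\Pr\big(\|\nabla F(\hat w)\|>\epsilon\big)\ge\alpha/2 .$$
The attackers are fixed before the data are drawn. They modify their own samples once and then follow the protocol. If $\sigma^2\le L\Delta$, every individual loss is also $L$-smooth.

The two theorems together fix the dependence on the dimension.

**Corollary 3 (Square-Root Law).** Fix $m$, $1\le q<m/2$ and $0<\delta<\alpha/2$, and let $L=\Delta=\sigma=1$. For large $d$ and $\epsilon\le c/\log^2d$, the least sufficient number $n^*$ of samples per worker satisfies
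$$\tilde\Omega\big(\sqrt d\,\epsilon^{-2}\big)\le n^*\le\tilde O\big(\sqrt d\,\epsilon^{-4}\big).$$
In particular, $n^*=d^{1/2+o(1)}$ whenever $\epsilon=d^{-o(1)}$ in this range.

Taking $d=\exp(\Theta(\epsilon^{-1/2}))$ shows that any dimension-free sample bound is at least $\exp(\Omega(\epsilon^{-1/2}))$. An exponential bound does exist, so some logarithmic restriction on $\epsilon$ is unavoidable in Theorem 2.

**Proposition 4 (A Dimension-Free Bound).** Under Assumptions 1–3, $n\ge C\,4^Tn_0$ samples per worker suffice in every dimension.

**Proposition 5 (Time Complexity).** An iteration of AL-SGD costs the PS $O(md)$ operations. Under the condition of Theorem 1, with probability at least $1-\delta$, the algorithm stops no later than the run of the first honest leader. The expected position of that leader in the order is less than $2$.

## V. Conclusion

When Byzantine workers know the training data, finding a stationary point of a non-convex population risk costs a factor $\sqrt d$ in samples, up to logarithms. The linear cost of uniform convergence can be avoided with $O(md)$ work per iteration and no knowledge of $q$. The dimension-free behavior of ordinary SGD cannot be recovered, even against one attacker.

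The bounds do not match in every parameter. They differ by the iteration count $L\Delta/\epsilon^2$, by powers of $m$, and by logarithms. Closing these gaps remains open.

## References

[1] H. Yang, X. Zhang, M. Fang, J. Liu, "Byzantine-resilient stochastic gradient descent for distributed learning: A Lipschitz-inspired coordinate-wise median approach," arXiv:1909.04532, 2019.

[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," NeurIPS, 2017.

[3] Y. Chen, L. Su, J. Xu, "Distributed statistical machine learning in adversarial settings: Byzantine gradient descent," POMACS, 2017.

[4] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," ICML, 2018.

[5] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett, "Defending against saddle point attack in Byzantine-robust distributed learning," ICML, 2019.

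[6] B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, M. I. Jordan, "Byzantine-robust federated learning with optimal statistical rates," AISTATS, 2023.

[7] D. Alistarh, Z. Allen-Zhu, J. Li, "Byzantine stochastic gradient descent," NeurIPS, 2018.

[8] S. P. Karimireddy, L. He, M. Jaggi, "Learning from history for Byzantine robust optimization," ICML, 2021.

[9] C. Gao, A. Lowy, X. Zhou, S. J. Wright, "Optimal rates for robust stochastic convex optimization," FORC, 2025.

[10] T. Boudou, B. Le Bars, N. Gupta, A. Bellet, "Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning," ICML, 2026.

[11] T. Boudou, B. Le Bars, N. Gupta, A. Bellet, "Unveiling the non-monotonic effect of privacy on generalization under Byzantine robustness," arXiv:2607.01492, 2026.

[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth, "Preserving statistical validity in adaptive data analysis," STOC, 2015.

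[13] T. Steinke, J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," COLT, 2015.

[14] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[15] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan, "Stochastic convex optimization," COLT, 2009.

[16] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," NeurIPS, 2016.

[17] A. Rahimi, B. Recht, "Random features for large-scale kernel machines," NeurIPS, 2007.

[18] J.-M. Lasry, P.-L. Lions, "A remark on regularization in Hilbert spaces," Israel J. Math., 1986.

[19] K. R. Davidson, S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## VI. Supplementary Material: Proofs of the Main Results

Symbols introduced within a proof are local to it. Minimizers of continuous functions over compact sets are always selected measurably.

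### A. The Upper Bounds

*Proof of Lemma 1.* Call a block good if its average is within $\sigma\sqrt{8/s}$ of $\nabla F(w)$. Each block is good with probability at least $7/8$. By Hoeffding's inequality, at most $J/4$ blocks are bad, except with probability $e^{-J/32}$.

In each coordinate, at least $J/2$ block averages are as far from the true value as the median is. At least $J/4$ of these belong to good blocks. Summing over coordinates, the squared error of the median is at most $4/J$ times the total squared error of the good blocks. This is at most $32\sigma^2/s$. ∎

*Proof of Lemma 2.* Define a reference law $\mathbb Q$ on $(w_0,\dots,w_T)$ by $w_0=0$ and
$$w_{t+1}=w_t-\big(g_{i_t,t}(w_t)+\zeta_t\big)/L .$$
Here the $i_t$ are independent and uniform on $[m]$, and every $g_{i,t}$ is computed from the true data. The law $\mathbb Q$ depends only on the training batches.

Let $E$ be the event that some $w_t$ with $t<T$ is a blind spot. The audit batches are independent of each other and of the training batches. Lemma 1 therefore gives
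$$\mathbb E_{\rm data}\,\mathbb Q(E)\le T\,m^h e^{-hj/32}.\tag{1}$$

Now condition on the data, the adversary's coins, and everything that precedes the run. The reports at time $t$ are then functions of $w_0,\dots,w_t$. Once the run ends, or if it never starts, continue the sequence with the transitions of $\mathbb Q$. Call the resulting law $\mathbb P$.

If Step 5 is executed, then $\|g-g_{i,t}(w_t)\|\le2r$ for some honest $i$. The transition density $q_t$ of $\mathbb Q$ is at least $1/m$ times its Gaussian component for this $i$. Hence the transition density $p_t$ of $\mathbb P$ satisfies
$$\int p_t^2/q_t\le m\exp\big(\|g-g_{i,t}(w_t)\|^2/\gamma^2\big)\le m\,e^{4r^2/\gamma^2}.$$
At all other times the integral equals $1$. Thus $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le m^Te^{4Tr^2/\gamma^2}$. By Cauchy–Schwarz,
$$\mathbb P(E)\le\big(\mathbb Q(E)\,m^Te^{4Tr^2/\gamma^2}\big)^{1/2}.$$
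Average this bound and apply Jensen's inequality and (1). ∎

*Proof of Theorem 1 and Proposition 5.* Write $n=\kappa n_0$. Then $r^2\lesssim\epsilon^2/\kappa$ and $j\gtrsim\kappa T\Lambda$. For large $C$ we have $r\le\epsilon/32$ and $j\ge32\Lambda$.

*An honest leader produces an output.* For each worker, consider the $T$ updates that result from its true data and the noise assigned to its run. Iterate $t$ of this sequence is independent of every worker's batch $t$ and of all audit batches. Apply Lemma 1, Gaussian concentration and a union bound. Except with probability $3m^2Te^{-\Lambda}\le3\delta/8$, the following hold along all $m$ sequences:

- every training estimate has error at most $r$;
- every audit estimate has error at most $\epsilon/4$;
- $\|\zeta_t\|\le\gamma(\sqrt d+\sqrt{2\Lambda})\le\epsilon/32$.

On this event an honest leader always passes Step 3. Whenever Step 5 is executed, $\|\nabla F(w_t)\|\ge7\epsilon/32$, and $e_t=g+\zeta_t-\nabla F(w_t)$ has norm at most $\epsilon/16$. Smoothness gives
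$$F(w_{t+1})-F(w_t)\le-\frac{\|\nabla F(w_t)\|^2-\|e_t\|^2}{2L}\le-\frac{45\epsilon^2}{2048L}.$$
A total of $T$ such steps would lower $F$ by more than $\Delta$. So the audit is called at some $t<T$. At that point $\|\nabla F(w_t)\|\le\epsilon/2$, and every honest audit report has norm at most $3\epsilon/4$. The point is output.

*Every accepted output is correct.* If Step 4 outputs a point with $\|\nabla F(w_t)\|>\epsilon$, then at least $h$ honest audit estimates have error above $\epsilon/4$. That point is a blind spot. The terms in Lemma 2 satisfy
$$\log T+(h+T)\log m\le3hT\Lambda,\qquad \frac{4Tr^2}{\gamma^2}\lesssim\frac{T(d+\Lambda)}{\kappa},\qquad hj\gtrsim h\kappa T\Lambda .$$
Since $2h\ge m-2q$, the hypothesis gives $\kappa\ge C$ and $d\le2h\kappa^2/C^2$. For large $C$, the bound of Lemma 2 is therefore at most $e^{-\Lambda}$. A union bound over leaders adds at most $\delta/8$ to the failure probability. This proves Theorem 1.

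Steps 3–5 compute $O(m)$ norms and one update. The expected position of the first honest worker in a random order is at most $(m+1)/(m-q+1)<2$. This proves Proposition 5. ∎

*Proof of Proposition 4.* Here $r\le2^{-T}\epsilon/20$. Each worker runs $w^i_{t+1}=w^i_t-g_{i,t}(w^i_t)/L$ from $0$ for $T$ steps and sends its trajectory. Let $\bar w_t$ be the trajectory of exact gradient descent. The exact update map is $2$-Lipschitz. By Lemma 1, with probability at least $1-\delta$, every honest trajectory stays within $\eta=2^Tr/L$ of $\bar w_t$.

The PS selects a trajectory that stays within $2\eta$ of a majority of the trajectories. One exists, and any such trajectory stays within $3\eta$ of $\bar w_t$. The PS outputs the starting point of its shortest step. Each step length is within $6\eta$ of $\|\nabla F(\bar w_t)\|/L$, and $\min_{t<T}\|\nabla F(\bar w_t)\|\le\sqrt{2L\Delta/T}\le\epsilon/5$. The output therefore has gradient norm at most $\epsilon/5+15L\eta\le\epsilon$. ∎

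### B. The Precision Amplifier

*Proof of Lemma 3.* A state consists of a candidate $x$, a zoom level $s$ and an amplitude $\lambda$. At level $s$, the candidate is represented at resolution $e^{-s}$. At large amplitude, a nearly feasible candidate lowers the objective by zooming in, and any other candidate lowers it by zooming out. At small amplitude, the objective drives $s$ toward zero, where the amplitude grows again. We embed these states in $\mathbb R^D$ and show that the surrounding space contains no other approximate stationary points.

Put
$$\Gamma=4/c_1^2,\qquad B=4\Gamma H,\qquad M=K_0B^3,\qquad \eta=M^{-3},$$
where $K_0$ is a large absolute constant. In Steps 2–6, implied constants do not depend on $K_0$ or on $\epsilon_0\le1$.

**Step 1: Construction.** For $a\in\mathbb R^k$, let $\Psi(a)$ be the function $\omega\mapsto(\cos\langle\omega,a\rangle,\sin\langle\omega,a\rangle)$ in $L^2$ of the standard Gaussian measure. Then $\langle\Psi(a),\Psi(a')\rangle=e^{-\|a-a'\|^2/2}$. The first two derivatives of $\Psi$ have norms at most $1$ and $\sqrt3$.

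Sampling $D_0$ frequencies $\omega$ and normalizing gives a map $\Phi$ into the unit sphere of $\mathbb R^{2D_0}$. We fix frequencies for which
$$|\langle\Phi(a),\Phi(a')\rangle-\langle\Psi(a),\Psi(a')\rangle|\le\eta^2\qquad\text{whenever }\|a\|,\|a'\|\le e^H.\tag{2}$$
Such frequencies exist with $D_0\lesssim k\eta^{-4}(H+\log(k/\eta))$, as in [17]. Indeed, the discrepancy depends only on $a-a'$, and it is $5\sqrt k$-Lipschitz with probability at least $3/4$. Hoeffding's inequality on an $\eta^2/(10\sqrt k)$-net of the ball of radius $2e^H$ then gives (2).

Let $\beta(u)=\cos^2(\pi u/2)$ for $|u|\le1$, and $\beta(u)=0$ otherwise. For $\theta=(\lambda,x,s)$ in $\Theta=[0,1]\times X\times[0,H]$, define
$$y(x,s)=\Big(1,\ x,\ \big(\beta(s-t)\Phi(e^tx)\big)_{t=3}^{H}\Big),\qquad p(\theta)=\big(s,\ \lambda\,y(x,s)\big)\in\mathbb R^D .$$
The dimension $D$ is as claimed. We have $\|y\|\le2$, and $y$ is $O(1)$-Lipschitz in $s$. Define
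$$\varphi_\rho(x,s)=-B-2s+\Gamma\log\big(1+e^s\rho(x)\big),\qquad V_\rho(\theta)=s+\lambda\,\varphi_\rho(x,s).$$
Then $-2B\le\varphi_\rho\le-B/2$ and $-2B\le V_\rho\le B$. The function $\varphi_\rho$ is $(2+\Gamma)$-Lipschitz in $s$ and $2\Gamma e^s$-Lipschitz in $x$. Finally, let
$$f_\rho(w)=\min_\nu\Big\{\mathbb E_\nu\big[V_\rho(\theta)+M\|p(\theta)-w\|^2\big]+M\|\mathbb E_\nu p(\theta)-w\|^2\Big\},\tag{3}$$
where $\nu$ ranges over probability measures on $\Theta$.

Given $w$, let $\theta_0=(\lambda_0,x_0,s_0)$ minimize $\|p(\theta)-w\|$. Write $p_0=p(\theta_0)$ and set $\mathrm{dec}(w)=x_0$.

**Step 2: Property (i).** Expanding the squares gives $f_\rho(w)=2M\|w\|^2-\Omega^*(4Mw)$, where $\Omega^*$ is the convex conjugate of
$$\Omega(\bar p)=M\|\bar p\|^2+\min\big\{\mathbb E_\nu[V_\rho+M\|p\|^2]:\ \mathbb E_\nu p=\bar p\big\}.$$
The function $\Omega$ is closed and $2M$-strongly convex. So $w\mapsto\Omega^*(4Mw)$ is convex and $8M$-smooth, and $f_\rho$ is $4M$-smooth. Its gradient is $4M(w-\bar p_\rho)$, where $\bar p_\rho$ is the mean of $p$ under an optimal $\nu$.

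The point mass at $(0,0,0)$ shows that $f_\rho(0)\le0$, and clearly $f_\rho\ge-2B$. Compare optimal measures for $\rho$ and $\rho'$ with their average, and add the two optimality inequalities. This gives $\frac M2\|\bar p_\rho-\bar p_{\rho'}\|^2\le3B$, which implies the last claim of (i).

**Step 3: Local geometry.** For $\theta\in\Theta$, put
$$\ell=\|p(\theta)-p_0\|+\eta,\qquad \kappa=|s-s_0|+\min\{1,e^{s_0}\|x-x_0\|\}.$$
We need three estimates, each for $|s-s_0|\le1/2$.

**(a)** $|s-s_0|+|\lambda-\lambda_0|+\lambda_0\kappa\lesssim\ell$.

The numbers $s$ and $\lambda$ are coordinates of $p$. If $s_0\le3$, the coordinates $\lambda x$ give $\lambda_0\|x-x_0\|\le2\ell$. Otherwise let $t$ be an integer nearest to $s_0$, so that $\beta(s_0-t)\ge1/2$. Block $t$ gives $\lambda_0\|\Phi(e^tx)-\Phi(e^tx_0)\|\lesssim\ell$. Now use (2) and the inequality $\|\Psi(a)-\Psi(a')\|^2\ge\frac12\min\{1,\|a-a'\|^2\}$.

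For the other two estimates, let $y^\circ$ be $y$ with $\Phi$ replaced by $\Psi$. Use the coordinates $(e^{s_0}x,s)$ on the region $|s-s_0|\le1$. Only blocks with $|t-s_0|\le2$ contribute there. So $y^\circ$ has a bounded, Lipschitz derivative, with absolute constants. Moreover, by (2), replacing $y^\circ$ by $y$ changes by $O(\eta)$ the norm of any combination of at most four values with coefficients in $[-1,1]$.

**(b)** If $\kappa<1$, $\lambda\le2\lambda_0$ and $0\le h\le1$, then
$$\big\|p\big((1-h)\theta+h\theta_0\big)-(1-h)p(\theta)-hp_0\big\|\lesssim\kappa\ell+\eta .$$

Indeed, along the segment from $\theta$ to $\theta_0$, the second derivative of $\lambda y^\circ$ is $O(|\lambda-\lambda_0|\kappa+\lambda_0\kappa^2)$ almost everywhere. By (a), this is $O(\kappa\ell)$.

**(c)** Let $0<h\le1/2$, and let $\theta\mapsto\theta'$ be one of the maps
$$\text{zoom out: }\ \theta'=(\lambda,\,x,\,s-h),\qquad \text{zoom in: }\ \theta'=\big(\lambda,\ x^*+e^{-h}(x-x^*),\ s+h\big).$$
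Assume $\theta',\theta_0'\in\Theta$. For zooming in, assume also that $\kappa<1$ and $e^{s_0}\|x_0-x^*\|\le6$. Then
$$\|p(\theta_0')-p_0\|\lesssim h+\eta,\qquad \big\|\big(p(\theta')-p(\theta)\big)-\big(p(\theta_0')-p_0\big)\big\|\lesssim h\ell+\eta .$$

In the coordinates above, the displacements of $\theta$ and $\theta_0$ have size $O(h)$ and differ by at most $h\kappa$. So the two increments of $y^\circ$ have size $O(h)$. They differ by $O(h\kappa)$: this follows from the Lipschitz derivative when $\kappa<1$, and from their size when $\kappa\ge1$. Multiply the increments by $\lambda$ and $\lambda_0$ respectively, and apply (a).

**Step 4: A comparison inequality.** From now on, let $\rho_z$ be $H$-regular, let $F=\mathbb Ef_{\rho_z}$, and suppose $\|\nabla F(w)\|\le\epsilon_0$.

Draw $z$, and then draw $\theta$ from an optimal measure in (3) for $\rho_z$. Write $V_z=V_{\rho_z}$ and $\varphi_z=\varphi_{\rho_z}$. For a random vector $Y$, define the Hilbert norm
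$$\|Y\|_*^2=\mathbb E\|Y\|^2+\mathbb E\big\|\mathbb E[Y\mid z]\big\|^2 .$$
This lies between $\mathbb E\|Y\|^2$ and $2\,\mathbb E\|Y\|^2$. Put
$$R^2=\mathbb E\|p(\theta)-w\|^2,\qquad Q=M\|p(\theta)-w\|_*^2 .$$
Then $MR^2\le Q\le2MR^2$. Also $\|p_0-w\|\le R$, and hence $\mathbb E\|p(\theta)-p_0\|^2\le4R^2$.

For any point $w'$ and any map $\theta\mapsto\theta'\in\Theta$, the law of $\theta'$ given $z$ is a competitor in (3) at $w'$. Together with the smoothness of $F$, this gives
$$0\le\epsilon_0\|w'-w\|+2M\|w'-w\|^2+\mathbb E\big[V_z(\theta')-V_z(\theta)\big]+M\|p(\theta')-w'\|_*^2-Q.\tag{4}$$

**Step 5: The point $w$ is very close to the embedded states.** Write $w=(w_s,w_y)$, where $w_s$ is the first coordinate. Split $Q=Q_s+Q_y$ accordingly.

First apply (4) with $\theta'=((1-h)\lambda,x,s)$ and $w'=(w_s,(1-h)w_y)$. This multiplies $Q_y$ by $(1-h)^2$. Letting $h\to0$ gives
$$2Q_y\le\epsilon_0\|w_y\|+2B\,\mathbb E\lambda\lesssim B(\lambda_0+R).$$

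Next move both $s$ and $w_s$ a fraction $h$ of the way to $s_0$. This multiplies $Q_s$ by $(1-h)^2$. It changes $\mathbb EV_z$ by $O(hR)$, and it changes the remaining coordinates of $p$ by $O(hR)$ in $\|\cdot\|_*$. Letting $h\to0$ gives $Q_s\lesssim R+R\sqrt{MQ_y}$.

Adding the two bounds and absorbing terms by the arithmetic–geometric mean inequality yields
$$MR^2\lesssim B\lambda_0+B^2/M.\tag{5}$$
In particular, $R\lesssim\sqrt{B/M}$.

We also need an almost sure bound. Let $\bar p=\mathbb E[p(\theta)\mid z]$. Comparison with the point mass at $\theta_0$ gives $2M\|\bar p-w\|^2\le2MR^2+3B$. By first-order optimality in (3), $\theta$ almost surely minimizes
$$V_z(\cdot)+M\|p(\cdot)-(2w-\bar p)\|^2$$
over $\Theta$. Comparing with $\theta_0$ again, we obtain
$$\ell\lesssim\sqrt{B/M}=K_0^{-1/2}/B\qquad\text{almost surely}.\tag{6}$$
For large $K_0$, it follows that $|s-s_0|\le1/20$ and $|\lambda-\lambda_0|\le1/20$. So Step 3 applies.

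We claim that
$$MR^2\lesssim K_0^{-1/4}.\tag{7}$$
If $\lambda_0\le K_0^{-1/4}/B$, this follows from (5). If $R\le B/M$, it is immediate. Assume that neither holds. Then (a) and (6) give $\kappa\lesssim K_0^{-1/4}$ and $\lambda\le2\lambda_0$. We also have $\eta\le K_0^{-1/4}R$.

Take $\theta'=\frac78\theta+\frac18\theta_0$ and $w'=\frac78w+\frac18p_0$. By (b),
$$\big\|p(\theta')-w'-\tfrac78\big(p(\theta)-w\big)\big\|_*\lesssim K_0^{-1/4}R .$$
For large $K_0$, this implies $M\|p(\theta')-w'\|_*^2\le\frac78Q$. By (a) and the Lipschitz bounds on $\varphi_z$, we have $|V_z(\theta')-V_z(\theta)|\lesssim B\ell$. Since $\|w'-w\|\le R/8$, inequality (4) gives
$$0\le CBR+\tfrac1{32}MR^2-\tfrac18MR^2 .$$
Thus $R\lesssim B/M$, which proves (7).

**Step 6: Descent is possible unless $x_0$ is nearly feasible.** Let $h=M^{-2}$, so that $\eta=h/M$. Call a map $\theta\mapsto\theta'\in\Theta$ *coherent* if there is a deterministic vector $v$ with
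$$\|v\|\lesssim h,\qquad \|p(\theta')-p(\theta)-v\|\lesssim h\ell+\eta\quad\text{almost surely}.$$
For such a map, apply (4) with $w'=w+v$. The last two terms sum to at most $ChM(R+1/M)^2$. By (7),
$$\mathbb E\big[V_z(\theta')-V_z(\theta)\big]\ge-C\big(\epsilon_0+K_0^{-1/4}\big)h>-h/4,\tag{8}$$
once $K_0$ is large enough and $\epsilon_0$ is small enough.

Let $x^*$ be the projection of $x_0$ onto $\mathcal K$, and put $E=e^{s_0}\|x_0-x^*\|$. In each of five cases we exhibit a coherent map that contradicts (8).

*Case 1: $\lambda_0\le1/5$ and $s_0\le1$.* Here $s\le2$, so $p(\theta)=(s,\lambda,\lambda x,0)$. Take $\theta'=(\lambda+h,\ \lambda x/(\lambda+h),\ s)$. This adds $h$ to the second coordinate of $p$ and changes nothing else, so it is coherent. Since $H\ge8$, the change in $V_z$ is at most $-hB/2+2\Gamma e^2h\le-h$.

*Case 2: $\lambda_0\le1/5$ and $s_0>1$.* Zoom out, which is coherent by (c). The logarithmic term does not increase. So $V_z$ changes by at most $-h+2\lambda h\le-h/2$.

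*Case 3: $1/5<\lambda_0\le4/5$.* Take $\theta'=(\lambda+h,x,s)$ and $v=(0,h\,y(x_0,s_0))$. This map is coherent because $\lambda_0\|y(x,s)-y(x_0,s_0)\|\le3\ell$. The change in $V_z$ is $h\varphi_z\le-hB/2$.

*Case 4: $\lambda_0>4/5$ and $E>6$.* Since $X$ has diameter $2$, we have $s_0>1$. Zoom out. By (a) and (6), $\kappa\le c_1$ for large $K_0$.

With probability at least $c_1$, we have $\rho_z(x_0)\ge c_1\|x_0-x^*\|$. On this event, $e^{s_0}\rho_z(x)\ge6c_1-2\kappa\ge4c_1$. Hence $e^{s'}\rho_z(x)\ge2c_1$ for all $s'\in[s-h,s]$, and the logarithm decreases by at least $c_1h$. Off this event it does not increase. Since $\lambda\ge3/4$, the expected change in $V_z$ is at most $h-\frac34\Gamma c_1^2h=-2h$.

*Case 5: $\lambda_0>4/5$, $E\le6$ and $s_0\le H-1$.* Again $\kappa<1$, so zooming in is coherent by (c). Writing $x'$ for the new candidate, convexity gives
$$e^{s+h}\rho_z(x')\le e^s\rho_z(x)+e^s(e^h-1)\rho_z(x^*).$$
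Since $\lambda\ge3/4$, the expected change in $V_z$ is at most $-h/2+2\Gamma he^H\,\mathbb E\rho_z(x^*)\le-h/4$.

The only remaining possibility is $E\le6$ and $s_0>H-1$. Then $\|x_0-x^*\|\le6e^{1-H}\le17e^{-H}$, which is (ii). ∎

### C. The Lower Bound

*Proof of Lemma 4.* The function $\rho_z$ is convex and $2$-Lipschitz. Its values on $X$ lie in $[0,3]$ because $0\in\mathcal K_a$.

Let $S=\lfloor4/\tau^2\rfloor+1$. With probability at least $1-0.01/G$, the following hold:

- $0.9\le\|\mu\|\le1.1$;
- $|\langle u_A,\mu\rangle|\le\tau$ for every $A$;
- $\frac12\|t\|\le\|\sum_At_Au_A\|\le2\|t\|$ for every $t$ with at most $S$ non-zero entries.

The first two follow from Gaussian tail bounds, since there are at most $4^N$ keys. For the third, the singular values of a $k\times S$ matrix with independent $N(0,1/k)$ entries lie within $\sqrt{S/k}+\frac14$ of $1$, except with probability $2e^{-k/32}$ [19]. Take a union bound over at most $4^{NS}$ supports. We now assume these three properties.

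The point $\mu/2$ satisfies all the constraints of $\mathcal K$ strictly. Fix $x\in X$ with projection $x^*$. Since $x^*\in\mathcal K_a$ for every $a$,
$$\mathbb E\rho_z(x^*)\le\mathbb E|\langle\xi,x^*\rangle|\le k^{-1/2}\le c_1^2e^{-H}/32 .$$

It remains to prove the first condition of Definition 2. Let $e=\|x-x^*\|$, and assume $e>0$. The Karush–Kuhn–Tucker conditions give
$$x-x^*=y-t_0\mu+t_1x^*,\qquad y=\sum_At_Au_A,$$
with non-negative multipliers that vanish on inactive constraints. Fewer than $S$ keys are active. Otherwise, summing $S$ active keys and pairing the sum with $x^*$ would give $S\tau\le2\sqrt S$, which is false.

Pair the identity with $x^*-\mu/2$. The term in $y$ is non-negative, so $0.15t_0+0.45t_1\le1.55e$. Hence $t_0+t_1\le11e$ and $\|y\|\le14e$.

Next pair the identity with $x-x^*$. Since $t_1\langle x^*,x-x^*\rangle\le0$,
$$e^2\le\langle y,x-x^*\rangle+t_0\big(\tfrac14-\langle\mu,x\rangle\big).$$
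At least one of the two terms on the right is at least $e^2/2$.

If it is the second, then $\frac14-\langle\mu,x\rangle\ge e/22$. With probability at least $3/8$, we have $\langle\xi,x\rangle\le0$ and $\|\xi\|\le2$. On that event $\rho_z(x)\ge e/70$.

If it is the first, let $y_a=\sum_{A\ni a}t_Au_A$. Then $\mathbb Ey_a=y/2$ and $\|y_a\|\le4\|y\|\le56e$. Every $x'\in\mathcal K_a$ satisfies $\langle y_a,x'\rangle\le\langle y_a,x^*\rangle$. Therefore
$$\langle y_a,x-x^*\rangle\le56e\cdot\operatorname{dist}(x,\mathcal K_a).$$
Taking expectations gives $\mathbb E\operatorname{dist}(x,\mathcal K_a)\ge e/224$. This distance never exceeds $e$, so it is at least $e/448$ with probability at least $1/448$. ∎

*Proof of Lemma 5.* Partition the workers into $G$ groups of size at most $q$. The attackers form a uniformly random group $J$. Let $I_l$ index the non-blank samples of group $l$, and put $n_l=|I_l|$ and $N_1=\sum_ln_l$. By Markov's inequality, $N_1\le N$ with probability at least $0.9$.

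*The attack.* If $N_1>N$ or $n_J=0$, the attackers do nothing. Otherwise, let $A^*$ be the lexicographically first $N$-element subset of $[2N]$ that avoids all sampled labels. No sample contains the key $u_{A^*}$. The attackers keep their labels and replace their noise vectors by
$$\xi_i'=\xi_i-\frac1{n_J}\sum_{i'\in I_J}\xi_{i'}+\frac{u_{A^*}}{\sqrt{n_J}},\qquad i\in I_J .$$
For every unmodified sample, put $\xi_i'=\xi_i$. Write $v_i'=\mu+\xi_i'$.

Condition on $J$, $\mu$, the pattern of blanks, the labels, and the keys that appear in samples. The key $u_{A^*}$ is still an independent $N(0,I/k)$ vector. The mean of a Gaussian sample is independent of its residuals, so the $\xi_i'$ are independent $N(0,I/k)$ vectors.

Let $\mathcal V$ consist of the modified data and the estimator's coins. It follows that $(\mu,\mathcal V)$ is independent of $J$ and has the same law as without the attack.

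*Tracing.* Given $\mathcal V$, the signal is Gaussian with mean and covariance
$$\hat\mu=\frac1{N_1+1}\sum_iv_i',\qquad \frac{I}{k(N_1+1)} .$$
By Chebyshev's inequality, with probability at least $1-1/(k\tau^2)\ge0.99$,
$$\sqrt{N_1+1}\,\big|\langle\mu-\hat\mu,\hat x\rangle\big|\le\tau.\tag{9}$$

For each group with $n_l>0$, let $U_l=n_l^{-1/2}\sum_{i\in I_l}(v_i'-\hat\mu)$. These vectors satisfy
$$\sum_l\sqrt{n_l}\,U_l=\hat\mu.\tag{10}$$
Let $l^*$ maximize $\langle U_l,\hat x\rangle$ among these groups, with $l^*=1$ if $N_1=0$. The index $l^*$ is a function of $\mathcal V$. Hence, with probability at least $0.89/G$, the three events $N_1\le N$, (9) and $J=l^*$ all occur.

Assume that they do, and that $\langle\mu,\hat x\rangle\ge1/5$. By (9), $\langle\hat\mu,\hat x\rangle\ge1/6$, so $N_1\ge1$. Since $\sum_l\sqrt{n_l}\le\sqrt{GN}$, equation (10) gives
$$\langle U_J,\hat x\rangle\ge\frac1{6\sqrt{GN}}>8\tau .$$
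By the construction of the attack, $u_{A^*}=U_J-\sqrt{n_J}\,(\mu-\hat\mu)$. A second use of (9) gives $\langle u_{A^*},\hat x\rangle>7\tau>3\tau$. ∎

*Proof of Theorem 2.* Take $N=\lfloor c_2\sqrt{\alpha d}/\log^{20}d\rfloor$ for a small absolute constant $c_2$. The hypothesis on $\alpha d$ ensures $N\ge1$. Since $G\le3/(2\alpha)$, we have
$$H\lesssim\log d,\qquad k\lesssim c_2^2\,d/\log^{39}d .$$
For small $c_2$, the dimension in Lemma 3 is therefore at most $d$. We let the losses ignore any remaining coordinates.

Put
$$W=100MB\epsilon^2/\epsilon_0^2\lesssim\epsilon^2\log^4d,\qquad \pi=W/\sigma^2 .$$
For small $c$, the hypotheses give $\pi\le1$, $W\le L\Delta$ and $mn\pi\le N/10$.

Use the distribution of Lemma 5. Let $f_0$ be the function that Lemma 3 assigns to $\rho\equiv0$. Give a blank sample the loss $f_0$, and give a non-blank sample $z$ the loss $f_0+(f_{\rho_z}-f_0)/\pi$. The expected loss is $\mathbb Ef_{\rho_z}$.

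Finally, rescale every loss $f$ to $w\mapsto a_1f(a_2w)$, where $a_1=\Delta/(2B)$ and $a_1a_2=\epsilon/\epsilon_0$. The gradients are unbiased. For every value of the signal and the keys, Lemma 3(i) gives the following:

- the initial gap is at most $\Delta$;
- the population risk is smooth with constant $4Ma_1a_2^2=0.08\,W/\Delta\le L$;
- the gradient variance is at most $W/\pi=\sigma^2$;
- each individual loss is smooth with constant at most $0.16\,\sigma^2/\Delta$, which is at most $L$ if $\sigma^2\le L\Delta$.

The attackers modify their samples as in Lemma 5 and then follow the protocol. The output $\hat w$ is thus a function of the modified data and independent coins. So is $\hat x=\mathrm{dec}(a_2\hat w)$.

Suppose that the event of Lemma 4 holds and that $\|\nabla F(\hat w)\|\le\epsilon$. Lemma 3(ii) gives $\operatorname{dist}(\hat x,\mathcal K)\le17e^{-H}\le\tau$. Consequently,
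$$\langle\mu,\hat x\rangle\ge\tfrac14-1.1\tau\ge\tfrac15,\qquad \langle u_A,\hat x\rangle\le3\tau\quad\text{for every }A .$$
This is incompatible with the event of Lemma 5. Hence
$$\Pr\big(\|\nabla F(\hat w)\|>\epsilon\big)\ge\frac{0.89-0.01}{G}\ge\frac\alpha2 .$$
This probability is an average over the signal, the keys and the attacking group. Some fixed choice of them therefore attains the bound. ∎
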